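# A Short Convergence Proof for Linear Programming by a Series of Phase I Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Leichner, Dantzig and Davis solve a linear program through a series of least-squares Phase I problems, each of which raises a lower bound on the optimal value. Their main theorem says that these bounds converge to the optimal value, provided that it is finite and that the first bound does not exceed it.

We prove this theorem from one inequality between two Phase I residuals. Each step is at least as long as the current residual, and a lower bound never has a shorter residual than a higher one. The iterates therefore pass every number below the optimum. The argument uses no continuity, subgradients, duality theorem or comparison of bases.

Under the same assumptions, the inequality and linear programming duality give an error of $O(4^{-k})$ after $k$ steps, without bisection. The constant depends on the problem. The known finite termination of the method is also recovered.

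## 1 Introduction

The algorithm of Leichner, Dantzig and Davis [7] guesses the optimal value of a linear program from below and asks a least-squares Phase I routine for a feasible point that attains the guess. If there is none, the residual supplies a higher guess. The main result of [7], Theorem 3.6, is that the guesses converge to the optimal value. It is proved there by perturbing the final Phase I basis to show that the update is continuous near a supposed limit.

Later work on the LP-Newton method offers two other routes. One treats the update as a Newton step for a convex distance function [12]. The other shows that no basis can recur [3, 9]. The proof given here needs less than either. Once the guesses are known not to overshoot, a single comparison of residual lengths finishes it. Exact arithmetic is assumed throughout.

Section 2 describes the Phase I routine and proves the one property of it on which the convergence proof rests.

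Section 3 proves the convergence theorem. The whole argument is in Sections 3.2 and 3.3, and Section 3.4 compares it with earlier work.

Section 4 treats the rate of convergence, the bisection variant of [7], and finite termination. None of this is used in Section 3.

Section 5 gives the conclusions.

## 2 The Phase I Algorithm

### 2.1 The Problem

Given a matrix $G$ and a vector $p$, Phase I decides whether $p$ lies in the cone $K=\{Gw : w\ge 0\}$. It returns an approximation $v\in K$ and a residual $u=p-v$ such that

$$
u^Tv=0,\qquad u^Tq\le 0\quad\text{for all } q\in K. \tag{2-1}
$$

These conditions are the normal equations and the stopping test of the routine. The next subsection verifies, for completeness, that the routine does stop.

### 2.2 The Algorithm

A *basis* is a linearly independent set $B$ of columns of $G$, possibly empty. The routine starts from any basis whose least-squares weights for $p$ are all positive, for example the empty one.

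**Step 1:** Let $u$ be the least-squares residual of $p$ on $B$. If $u^TG\le0$, stop. Otherwise add to $B$ any column $G_s$ with $u^TG_s>0$, and give it weight zero.

**Step 2:** Move the weights in a straight line towards the least-squares weights for $B$, as far as nonnegativity permits. Drop the columns of weight zero. If the least-squares weights were reached, go to Step 1. Otherwise repeat Step 2.

**Theorem 2.1**
The routine stops, and its output satisfies (2-1).

**Proof:** In Step 1, $u$ is orthogonal to $B$ but not to $G_s$. So the component $h$ of $G_s$ orthogonal to $B$ is nonzero, and the enlarged set is a basis. The least-squares weight of $G_s$ in it is $u^TG_s/\|h\|^2>0$. The old weights are positive, so the first move in Step 2 has positive length and strictly shortens the residual. Later moves do not lengthen it.

Every move that falls short drops a column. Hence the routine returns to Step 1, with positive least-squares weights and a shorter residual. That residual is determined by the basis, so no basis recurs in Step 1 and the routine stops. At that point $u^TG\le 0$, and $v$ is a nonnegative combination of columns orthogonal to $u$. □

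The routine and this argument are standard; see Lawson and Hanson [6] and the companion report [8]. The column selection rules and warm starts of [7] are all covered.

## 3 The Phase II Algorithm

### 3.1 The Problem

Let

$$
z^*=\inf\{c^Tx : Ax=b,\ x\ge 0\}. \tag{3-1}
$$

Call a real number $z$ a *feasible level* if some $x\ge0$ satisfies $Ax=b$ and $c^Tx\le z$. Thus $z^*$ is the infimum of the feasible levels. Put

$$
G=\begin{pmatrix}c^T&1\\ A&0\end{pmatrix},\qquad
p(z)=\begin{pmatrix}z\\ b\end{pmatrix},\qquad
e=\begin{pmatrix}1\\ 0\end{pmatrix}.
$$

The level $z$ is feasible exactly when $p(z)\in K$. Let $u(z)$ be the residual returned by Phase I for $p(z)$, and let $\sigma(z)=-u(z)^Te$. Since $e$ is a unit vector in $K$, (2-1) gives

$$
0\le\sigma(z)\le\|u(z)\|,\qquad u(z)^Tp(z)=\|u(z)\|^2. \tag{3-2}
$$

If $p(z)\in K$, the last product is nonpositive. Hence $u(z)=0$ if and only if $z$ is feasible.

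At an infeasible level $z$ with residual $u=(u_0,\tilde u)$, the algorithm of [7] moves to $N(z)=-\tilde u^Tb/u_0$. By (3-2), this is

$$
N(z)=z+\frac{\|u(z)\|^2}{\sigma(z)}. \tag{3-3}
$$

Starting from $z_0$, we set $z_{k+1}=N(z_k)$ while $z_k$ is infeasible. If $z_k$ is feasible, the algorithm stops, and we take all later terms equal to $z_k$. We write $u_k=u(z_k)$ and $\sigma_k=\sigma(z_k)$.

### 3.2 Comparing Two Residuals

**Lemma 3.1**
For any two levels $z$ and $t$,

$$
u(t)^Tu(z)\ \ge\ u(t)^Tp(z)\ =\ \|u(t)\|^2+\sigma(t)(t-z). \tag{3-4}
$$

**Proof:** The inequality is (2-1) for $u(t)$, with $q=p(z)-u(z)\in K$. The equality follows from (3-2) and $p(z)=p(t)-(t-z)e$. □

### 3.3 Iterating to the Optimal Value

**Theorem 3.2**
Suppose $z^*$ is finite and $t$ is an infeasible level. Then $\sigma(t)>0$, and

$$
t+\|u(t)\|\ \le\ N(t)\ \le\ z^*. \tag{3-5}
$$

**Proof:** For every feasible level $z$ we have $u(z)=0$, so (3-4) gives $0<\|u(t)\|^2\le\sigma(t)(z-t)$. Hence $\sigma(t)>0$ and $N(t)\le z$. Taking the infimum over $z$ gives the upper bound. The lower bound follows from $\sigma(t)\le\|u(t)\|$. □

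**Theorem 3.3** (Theorem 3.6 of [7])
If $z^*$ is finite and $z_0\le z^*$, then the sequence $\{z_k\}$ is well defined and converges to $z^*$.

**Proof:** By Theorem 3.2, the sequence is well defined, nondecreasing and at most $z^*$. Fix any $t<z^*$, so that $u(t)\ne0$. Whenever $z_k\le t$, (3-4) gives $u(t)^Tu_k\ge\|u(t)\|^2$. By (3-5) and the Cauchy–Schwarz inequality,

$$
z_{k+1}-z_k\ \ge\ \|u_k\|\ \ge\ \|u(t)\|\ >\ 0 .
$$

Thus $t<z_k\le z^*$ for every $k>(t-z_0)/\|u(t)\|$. □

### 3.4 Discussion

**Why the Proof Works**

The slack column $e$ makes a higher level at least as easy to fit as a lower one. The residual at one fixed level $t$ therefore bounds from below every step taken before $t$ is passed. The algorithm never has to visit $t$, and we never need to know how the residual or the basis varies between levels.

The notation $u(z)$ is unambiguous. For two runs at the same level, the proof of (3-4) gives $u^Tu'\ge\|u\|^2$ and $u^Tu'\ge\|u'\|^2$. Adding these shows that $u=u'$.

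**Earlier Proofs**

The method was found again as the LP-Newton method. Fujishige, Hayashi, Yamashita and Zimmermann [3] treat bounded variables, and Kitahara, Mizuno and Shi [4] treat the standard form. Both papers prove finite termination. Our comparison is with the recent presentation of the argument of [3, Theorem 3.11] by Li, Matsuno and Shi [9, Theorem 2].

Each proof uses the projection conditions and some form of the fact that the iterates increase without overshooting. They differ in what comes next.

| Proof | Further ingredients |
|---|---|
| Leichner, Dantzig and Davis [7] | A limit point, perturbation of the normal equations in two cases, continuity of $N$, and a lemma on continuous functions |
| Silvestri and Reinelt [12, Lemma 3, Remark 5] | Convexity of the distance function, its subgradients, and convergence of the generalized Newton method |
| Fujishige et al. [3], as presented in [9] | Orthogonality to each basic column, a contradiction between two iterations with the same basis, and a count of bases |
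| Theorem 3.3 | The comparison $\Vert u_k\Vert\ge\Vert u(t)\Vert$ for $z_k\le t$ |

The third proof is also short, and it yields the stronger conclusion of finite termination, but it depends on the cone being polyhedral. Sections 3.2 and 3.3 use only (2-1). They hold word for word for any closed convex cone $K$ containing $e$, with $v$ the nearest point of $K$ and $z^*=\inf\{z:p(z)\in K\}$.

**Sources of the Ideas**

Raising a lower bound by the length of a least-squares residual is the method of Morrison [10] for nonlinear programs. A longer step of the type (3-3) appears in Kowalik, Osborne and Ryan [5], and the comparison of the two steps in (3-5) belongs to that line of work. Monotonicity of the residual in the level is familiar from level-set methods [1]. What we contribute is the reduction of the theorem of [7] to these two facts, both obtained from (3-2) and (3-4).

## 4 Rate of Convergence and Termination

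### 4.1 Linear Convergence

In [7], linear convergence is obtained by adding bisection. That variant keeps an infeasible level $\ell$ and a feasible level $f$, and tests

$$
t=\max\{N(\ell),\ (\ell+f)/2\}.
$$

If $t$ is infeasible, it replaces $\ell$. If $t$ is feasible and equals $N(\ell)$, then $t=z^*$ by (3-5). Otherwise $t$ is the midpoint and replaces $f$. Each test therefore finds $z^*$ or at least halves an interval containing it, as claimed in [7].

The unmodified algorithm also converges linearly. Here we use the duality theorem [2]: if $z^*$ is finite, some vector $\pi$ satisfies $A^T\pi\le c$ and $b^T\pi=z^*$.

**Theorem 4.1**
Suppose $z^*$ is finite and $z_0\le z^*$. Let $\pi$ be as above, and let $M=(1+\|\pi\|^2)^{1/2}$. Then for all $k\ge0$,

$$
z^*-z_{k+1}\le\Bigl(1-\frac1M\Bigr)(z^*-z_k),
\qquad
z^*-z_k\le \frac{M^2}{4^k}\,(z^*-z_0).
$$

**Proof:** Both claims are immediate if $z_k=z^*$, so assume $z_k<z^*$.

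**Part 1:** The vector $a=(-1,\pi)$ has length $M$ and satisfies $a^TG\le0$. Since $p(z_k)-u_k\in K$,

$$
z^*-z_k=a^Tp(z_k)\le a^Tu_k\le M\|u_k\|. \tag{4-1}
$$

Together with $\|u_k\|\le z_{k+1}-z_k$, this gives the first claim.

**Part 2:** For $j<k$, apply (3-4) with $t=z_{j+1}$ and $z=z_j$. Completing the square and using (3-3), we obtain

$$
\sigma_{j+1}(z_{j+1}-z_j)\ \le\ u_{j+1}^Tu_j-\|u_{j+1}\|^2\ \le\ \tfrac14\|u_j\|^2\ =\ \tfrac14\sigma_j(z_{j+1}-z_j).
$$

Hence $\sigma_k\le4^{-k}\sigma_0$, and $\sigma_0\le\|u(z_0)\|\le z^*-z_0$. By (4-1), (3-3) and (3-5),

$$
(z^*-z_k)^2\le M^2\|u_k\|^2\le M^2\sigma_k(z^*-z_k).
$$

Dividing by $z^*-z_k$ gives the second claim. □

The factor $1/4$ is that of Radzik's analysis of the discrete Newton method [11]. His inequality and an error bound like (4-1) are used for a related algorithm in [9, Theorem 3].

### 4.2 Finite Termination

The algorithm of [7] has a second stopping test, $\sigma_k=0$ with $u_k\neq0$. In that case (3-4) shows that no level is feasible. The following result and its argument are due to the LP-Newton literature [3, 4, 9]. We include it because (3-4) supplies half of the proof.

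**Theorem 4.2**
Suppose $z_0\le z^*$, where $z^*$ is finite or $+\infty$. After finitely many Phase I problems, the algorithm finds an optimal solution or proves that (3-1) is infeasible.

**Proof:** Let $k<l$ be two iterations at which the algorithm does not stop, so that $z_k<z_{k+1}\le z_l$. By (3-4), $u_l^Tu_k>0$. If both iterations ended with the same basis, $u_k$ would be orthogonal to $p(z_l)-u_l$, and then

$$
u_k^Tu_l=u_k^Tp(z_l)=\sigma_k(z_{k+1}-z_l)\le0 .
$$

So these iterations have distinct bases, and the algorithm stops. If it stops with $u_k=0$, Phase I has produced a feasible $x$ with $c^Tx\le z_k\le z^*$, which is optimal. Otherwise $\sigma_k=0$ and the problem is infeasible. □

## 5 Summary and Conclusions

Section 3 derived the convergence theorem of [7], under its original assumptions, from the stopping conditions of Phase I. Inequality (3-4) was used twice: against a feasible level to rule out overshooting, and against an infeasible level to rule out stalling. Section 4 applied it to consecutive iterates to obtain a rate without bisection, and to iterates with a common basis to recover finite termination.

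These results count Phase I problems in exact arithmetic. They do not bound the work inside each Phase I problem or address the rounding errors reported in [7].
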